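\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\newcommand{\down}{{\downarrow}}

\title[Approximating multifacility ordered median problems]{The approximation threshold of continuous multifacility ordered median location problems in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how well the continuous multifacility ordered median problem with non-increasing weights can be approximated in fixed dimension. For every $\ell_\tau$-norm and every $\eps>0$ we give a deterministic polynomial time algorithm that locates at most $p$ facilities, with $p$ part of the input, at a cost within a factor $2+\eps$ of the optimum. The best ratio previously published is $5+\eps$, and no ratio below $2$ is possible for the $\ell_1$- and $\ell_\infty$-norms in the plane unless P\,$=$\,NP. The algorithm rests on a dimensionality reduction that fixes variables along the boundaries of a grid and still respects the number of facilities exactly.
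\end{abstract}

\maketitle

\section{Introduction}

The two basic multifacility models of continuous Location Analysis are the $p$-median and the $p$-center problems. Both are NP-hard in the plane when $p$ is part of the input (see Megiddo and Supowit \cite{MS84}), but they behave very differently under approximation. In fixed dimension the Euclidean $p$-median problem has polynomial time approximation schemes \cite{ARR98,KR07,CFS21}. The $p$-center problem has a simple $2$-approximation \cite{Gon85}, and this factor cannot be improved in the rectilinear plane unless P\,$=$\,NP \cite{FG88,KLC90}.
\medskip

The ordered median problem \cite{NP05} contains both. One sorts the distances from the $n$ demand points to their closest facilities, from largest to smallest, and adds them with weights $\lambda_1,\ldots,\lambda_n$. Non-increasing weights already give the median, the center, the $k$-centrum and the cent-dian criteria. Blanco, Puerto and El-Haj Ben-Ali \cite{BPE14} posed the continuous multifacility version in $\R^d$ with $\ell_\tau$-norms. They gave a mixed integer conic formulation and a hierarchy of semidefinite relaxations, and they studied how sparsity and symmetry reduce the size of the latter. A branch-and-price algorithm for non-increasing weights followed in \cite{BGPP21}. These methods come with no polynomial bound on the work needed for a given accuracy. They leave open which accuracy can be guaranteed in polynomial time, and in particular whether some mixture of median and center is harder to approximate than both.
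\medskip

The known guarantees were developed for finite metric spaces. Logarithmic ratios are due to Tamir \cite{Tam01} for the $k$-centrum and to Aouad and Segev \cite{AS19} for non-increasing weights. Constant ratios were found by Byrka, Sornat and Spoerhase \cite{BSS18} and by Chakrabarty and Swamy \cite{CS18}, who later reached $5+\eps$ \cite{CS19}; see \cite{PS26} for a recent account. In fixed dimension a grid of candidate sites carries these ratios over to the continuous problem. We know of no better published ratio for this class, even in the plane, except with running times exponential in $p$ \cite{ABB23,DLP25}. The geometric schemes for the $p$-median problem do not apply. They let a small random fraction of the demand points travel a constant factor too far, which is fatal when the objective depends on a few large distances. For the $p$-center problem they avoid this by opening $\eps p$ extra facilities \cite{CFS21}.
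\medskip

In this paper we show that, in any fixed dimension, all ordered median problems with non-increasing weights can be approximated within $2+\eps$ in deterministic polynomial time (Theorem \ref{th:main}). Thus the approximation threshold of the class is exactly $2$ for the $\ell_1$- and $\ell_\infty$-norms (Corollary \ref{cor:tight}). We also show that some hypothesis on the weights is needed, and we give a weaker guarantee that holds for all non-negative weights (Section \ref{s:general}).

Our algorithm does not search for the facilities. It searches for a service radius for each demand point, and it leaves the placement to a greedy rule in the style of Plesn\'ik \cite{Ple87}, which loses a factor $2$. (Radii and disjoint balls also replace candidate sites in \cite{CNS22}, and the difficulty of combining unequal radii with unserved demand is discussed in \cite{BCCN21}.) Two ideas, which we believe to be new, make this search tractable. First, an ordered median is linear in the sorted distances, so a few ranges of radii can be discarded at little cost. The number of greedy facilities then becomes a sum of local terms. Second, there is a dichotomy. At a given price, either the decisions that can change this number are cheap in total, or facilities can be saved at that price in many independent places. At the price where one case turns into the other, we can fix all decisions along the boundaries of a grid and recover every facility that this costs. Shifted grids come from \cite{HM85,Cha98}, and the use of a precomputed solution along their boundaries is inspired by the badly cut points of \cite{CFS21}. The linearization of the objective follows \cite{AS19,CS19}.

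\section{Preliminaries}\label{s:prelim}

In this section we fix the notation and recall the results that will be used.

The dimension $d$ and a norm $\|\cdot\|$ on $\R^d$ are fixed. After scaling, $\|x\|_\infty\le\|x\|\le\mu\|x\|_\infty$ for some integer $\mu$. We assume that $\|x\|\le z$ can be decided in polynomial time for rational $x$ and $z$. This covers the $\ell_\tau$-norms with $\tau\ge1$ rational or infinite (with $\mu=d$) and the rational polyhedral norms. Throughout, $\eps=1/q$ for an integer $q\ge10$, and a \emph{constant} is a number that depends only on $d$, the norm and $\eps$. We shall prove ratios $2+c_0\eps$ with $c_0$ absolute, and the stated ratios follow by rescaling $\eps$.

For $y\in\R^n_+$ let $y_{(1)}\ge\cdots\ge y_{(n)}$ be its sorted coordinates. Given $\lambda\in\Q^n_+$, we write
\[
f_\lambda(y)=\sum_{i=1}^n\lambda_iy_{(i)},\qquad \Lambda(j)=\lambda_1+\cdots+\lambda_j,\qquad\Lambda(0)=0 .
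\]
The function $f_\lambda$ is non-decreasing in each coordinate. If all the coordinates of $y$ belong to a set $\{r_0<\cdots<r_L\}$, then summation by parts gives
\begin{equation}\label{eq:layers}
f_\lambda(y)=r_0\Lambda(n)+\sum_{\ell=0}^{L-1}(r_{\ell+1}-r_\ell)\,\Lambda\big(\#\{i:y_i>r_\ell\}\big).
\end{equation}

The \emph{radius} of a set of facilities is the largest distance from a demand point to that set. The $p$-center problem asks for $p$ points of $\R^d$ with minimum radius.

\begin{theorem}[Gonzalez \cite{Gon85}]\label{th:gon}
One can find in polynomial time at most $p$ demand points whose radius is at most twice the optimal value of the $p$-center problem.
\end{theorem}

\begin{theorem}[Feder and Greene \cite{FG88}; Ko, Lee and Chang \cite{KLC90}]\label{th:fg}
In $\R^2$ with the $\ell_1$- or the $\ell_\infty$-norm, it is NP-hard to approximate the $p$-center problem within any fixed factor smaller than $2$.
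\end{theorem}

A \emph{tree decomposition} assigns a set of variables, called a bag, to each vertex of a tree, in such a way that the bags containing any given variable form a connected subtree. This is the running intersection property. We use dynamic programming over the tree in the following standard form (see e.g. \cite{BB72}).

\begin{prop}\label{pr:dp}
Consider binary variables, a list of constraints, an objective that is a sum of terms, and $s$ counters, each of them a sum of non-negative integer terms with total at most $M$. Suppose that a tree decomposition with bags of size at most $w$ is given, and that each constraint and each term depends only on the variables of one bag. Then, in time $2^{O(w)}(M+1)^{O(s)}$ times a polynomial, one can find for every attainable value of the counters a feasible assignment that attains it with minimum objective.
\end{prop}

\section{The single allocation multifacility ordered median problem}\label{s:problem}

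We are given demand points $a_1,\ldots,a_n\in\Q^d$, not necessarily distinct, an integer $p\ge1$ and weights $\lambda\in\Q^n_+$. For a finite set $S\subset\R^d$ let $\delta_i(S)=\min_{x\in S}\|x-a_i\|$ and $\delta(S)=(\delta_1(S),\ldots,\delta_n(S))$. The problem, with the name it has in \cite{BPE14}, is
\begin{equation*}\label{locomf}\tag{$\mathbf{LOCOMF}$}
\rho_\lambda:=\min\{f_\lambda(\delta(S)):\ S\subset\R^d,\ 1\le|S|\le p\}.
\end{equation*}
Let $\mathrm{diam}$ be the diameter of the demand set. A facility farther than $\mathrm{diam}$ from all demand points can be moved to $a_1$ without increasing any $\delta_i$. Hence the minimum is attained, by a set $S^*$ with $\delta_i(S^*)\le2\,\mathrm{diam}$ for all $i$. Our main result is the following.

\begin{theorem}\label{th:main}
Fix $d$, the norm and $\eps>0$. There is a deterministic polynomial time algorithm that, for any instance of \ref{locomf} with $\lambda_1\ge\cdots\ge\lambda_n\ge0$, finds a set $S$ of at most $p$ demand points such that
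\[
f_\lambda(\delta(S))\le(2+\eps)\,\rho_\lambda .
\]
Its running time is a constant times $n^{O(1/\eps)}$ times a fixed polynomial in the input length.
\end{theorem}

The proof is completed in Section \ref{s:alg}. In the rest of this section we replace \ref{locomf} by a covering problem on a forest. The monotonicity of $\lambda$ will not be used until Section \ref{s:alg}.

\subsection{Service radii with gaps}

Let $e$ be the least integer with $(1+\eps)^e\ge3$, and put $H=qe$. Given rationals $0<b\le R$ and an \emph{offset} $o\in\{0,\ldots,q-1\}$, take the numbers $b(1+\eps)^j$, $j\ge0$, and delete those with $\lfloor j/e\rfloor\equiv o\pmod q$. The remaining numbers, up to the first one that is at least $R$, form the \emph{ladder} $r_0<\cdots<r_L$. We call the indices $0,\ldots,L$ \emph{levels}. The deleted blocks split the levels into \emph{bands} of at most $H$ consecutive levels. Since $(1+\eps)^{e+1}<3(1+\eps)^2\le7$, we have $b\le r_0\le7b$ and
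\begin{equation}\label{eq:ladder}
1+\eps\le r_{\ell+1}/r_\ell\le7\ \text{ for all }\ell<L,\qquad r_{\ell+1}\ge3r_\ell\ \text{ if $\ell$ and $\ell+1$ are in different bands}.
\end{equation}
For $0\le z\le R$, let $\psi_o(z)$ be the smallest radius of the ladder that is at least $z$. We apply $\psi_o$ to vectors coordinatewise.

\begin{lemma}\label{le:gaps}
For $0\le z\le R$, the average of $\psi_o(z)$ over the $q$ offsets is at most $(1+8\eps)\max\{z,b\}$. Consequently, for every $y\in[0,R]^n$ there is an offset with $f_\lambda(\psi_o(y))\le(1+8\eps)\big(f_\lambda(y)+b\Lambda(n)\big)$.
\end{lemma}
\begin{proof}
The smallest number $b(1+\eps)^j\ge z$ is at most $(1+\eps)\max\{z,b\}$. It is deleted for exactly one offset, and for that offset $\psi_o(z)\le(1+\eps)^{e+1}\max\{z,b\}\le7\max\{z,b\}$. This proves the first claim. Since $\psi_o$ is non-decreasing, $f_\lambda(\psi_o(y))=\sum_i\lambda_i\psi_o(y_{(i)})$, and the second claim follows by averaging.
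\end{proof}

\subsection{A covering formulation}

Fix a ladder. Let $s_\ell$ be the largest number of the form $2^j$, $j\in\Z$, with $\mu s_\ell\le\eps r_\ell$. A \emph{node} of level $\ell$ is a half-open cube of the grid $s_\ell\Z^d$ that contains some demand point. Nodes of different levels are regarded as different, and $V$ is the set of all nodes, so $|V|\le n(L+1)$. For a node $v$ we write $\ell(v)$ for its level, $r_v=r_{\ell(v)}$, and $A_v$ for the set of indices of its demand points. We choose one of these points and call it $a_v$. Any two points of $v$ are at distance at most $\eps r_v$. The \emph{parent} of $v$ is the node of level $\ell(v)+1$ that contains it, which makes $V$ a forest.

For $F\subseteq V$, let $\down F$ consist of the nodes of $F$ and all their descendants. A set $X\subseteq V$ is an \emph{ideal} if $\down X=X$. One should think of each node $v\notin X$ as requesting a facility within distance about $r_v$, and of $X$ as the set of waived requests. Put
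\[
n_\ell(X)=\sum_{v\in X,\ \ell(v)=\ell}|A_v| .
\]
If $X$ is an ideal with $n_L(X)=0$, the \emph{service radius} of $a_i$ is $y_i(X)=\min\{r_v: i\in A_v,\ v\notin X\}$. The nodes that contain $a_i$ form a path, and $X$ contains a bottom segment of it. Therefore
\begin{equation}\label{eq:count}
\#\{i:y_i(X)>r_\ell\}=n_\ell(X).
\end{equation}

Two distinct nodes $u,v$ \emph{conflict} if $\|a_u-a_v\|\le(1+\eps)(r_u+r_v)$. If $u'$ is a proper ancestor of $u$, then $\|a_u-a_{u'}\|\le\eps r_{u'}\le(1+\eps)(r_{u'}-r_u)$. Hence $u$ conflicts with $u'$, and so does any other node that conflicts with $u$.

Let $\Gamma$ be the graph on $V$ that joins two nodes if they conflict and their levels differ by at most $H$, and let $\Gamma_j(v)$ be the set of nodes at distance at most $j$ from $v$ in $\Gamma$. Adjacent nodes have radii within a factor $7^H$, and $s_\ell>\eps r_\ell/(2\mu)$. By counting cubes, the degrees of $\Gamma$ are bounded by a constant $\Delta_0$. Fix a proper coloring of $\Gamma$ with $\Delta_0+1$ colors, and put
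\[
t=H(\Delta_0+1),\qquad N(v)=\Gamma_{2t}(v),\qquad N(F)=\bigcup_{v\in F}N(v).
\]
Let $\Delta$ be a constant such that $|\Gamma_{8t}(v)|\le\Delta$ for all $v$.

Given $X\subseteq V$, we place facilities by the following \emph{greedy rule}. A node is \emph{shadowed} if it conflicts with a node outside $X$ on the last level of the preceding band. Scan the nodes outside $X$ by increasing level and, within a level, by increasing color. Select a node if it is not shadowed and does not conflict with a node already selected in its own band. Nodes with equal level and color do not conflict, so their order is irrelevant. We denote by $G(X)$ the number of selected nodes and by $S(X)$ the set of their points $a_v$.

\begin{lemma}\label{le:greedy}
Let $X$ be an ideal.
\begin{enumerate}
\item[(a)] If $n_L(X)=0$, then $\delta_i(S(X))\le(2+3\eps)\,y_i(X)$ for all $i$.
\item[(b)] No two selected nodes conflict.
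\item[(c)] Whether $v$ is selected depends only on $X\cap\Gamma_t(v)$. Consequently, for $v\notin X$, the increment $G(X\cup\{v\})-G(X)$ depends only on $X\cap N(v)$, and its absolute value is at most $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show by induction on the band that each $v\notin X$ has a selected node $w$ with $\|a_v-a_w\|\le2(1+\eps)r_v$. This is clear if $v$ is selected, or if it conflicts with a node selected before it, because such a node has radius at most $r_v$. Otherwise $v$ is shadowed by some $u\notin X$, and $3r_u\le r_v$ by \eqref{eq:ladder}. The node $w$ that the induction hypothesis gives for $u$ satisfies
\[
\|a_v-a_w\|\le(1+\eps)(r_v+r_u)+2(1+\eps)r_u\le2(1+\eps)r_v .
\]
Since $\|a_i-a_v\|\le\eps r_v$ for $i\in A_v$, part (a) follows.

(b) Within a band this holds by construction. Suppose that selected nodes $u$ and $v$ conflict, with $u$ in an earlier band. Let $u'$ be the ancestor of $u$, possibly $u$ itself, on the last level of the band that precedes that of $v$. Then $u'\notin X$, because $X$ is an ideal and $u\notin X$, and $u'$ conflicts with $v$. So $v$ is shadowed, a contradiction.

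(c) A band is scanned in at most $t$ rounds, one for each pair of level and color. The decision on a node $v$ of round $j$ depends on $X\cap\Gamma_1(v)$ and on the decisions on its neighbors in earlier rounds of the same band. By induction it depends only on $X\cap\Gamma_j(v)$. Adding $v$ to $X$ can therefore change only the decisions on the nodes of $\Gamma_t(v)$, and these depend only on nodes of $\Gamma_{2t}(v)$.
\end{proof}

\begin{ex}
The function $G$ is not monotone. Take a single level with radius $r$ and three demand points $-2r$, $0$, $2r$ on a line, where the middle node has the first color. Then $G(\emptyset)=1$. If the middle node is waived, both outer nodes are selected. If all three are waived, none is.
\end{ex}

The next lemma is the only link that we need between $G$ and the optimal solution. For an optimal $S^*$ put
\[
n^*_\ell=\#\{i:\delta_i(S^*)>r_\ell\},\qquad X^*=\{v\in V:\delta_i(S^*)>r_v\text{ for all }i\in A_v\}.
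\]

\begin{lemma}\label{le:promise}
The set $X^*$ is an ideal, $n_\ell(X^*)\le n^*_\ell$ for all $\ell$, and $G(X)\le p$ for every ideal $X\supseteq X^*$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition. If $v\notin X^*$, some facility of $S^*$ is within $(1+\eps)r_v$ of $a_v$. Two nodes for which this facility is the same conflict. By Lemma \ref{le:greedy}(b), the nodes selected for $X$ thus receive distinct facilities of $S^*$.
\end{proof}

In view of these lemmas, it remains to find an ideal $X$ with $G(X)\le p$ whose service radii are almost as good as those of $X^*$.

\section{Reduction of dimensionality of the covering formulation}\label{s:reduction}

The covering formulation has one binary variable for each node. In this section we show that the variables in a small part of $V$ can be eliminated with no increase in the number of facilities, and that the problem left is sparse.

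\subsection{Fixing variables}

Let $c:V\to\Q_{>0}$ be a cost function, and write $c(F)=\sum_{v\in F}c(v)$. We say that $c$ is \emph{$\kappa$-regular}, where $\kappa\ge1$, if every node costs less than its parent and $c(\down\{v\})\le\kappa\,c(v)$ for all $v$. Then $c(\down F)\le\kappa\,c(F)$ for all $F$. Fix such a function, number the nodes $v_1,v_2,\ldots$ by non-decreasing cost, and put $V_k=\{v_1,\ldots,v_k\}$ and $V_0=\emptyset$. Each $V_k$ is an ideal.

For $j\le k$, we call $v_j$ \emph{$k$-pivotal} if there is an ideal $W$, called a \emph{witness}, such that
\[
V_{j-1}\subseteq W\subseteq V_k\setminus\{v_j\}\qquad\text{and}\qquad G(W\cup\{v_j\})\ne G(W).
\]
Observe that $W\cup\{v_j\}$ is an ideal, because the children of $v_j$ are in $V_{j-1}$. Let $P_k$ be the set of $k$-pivotal nodes and let $Z_k=\down P_k\subseteq V_k$. These sets can be computed in polynomial time. Indeed, if $W$ is a witness for $v_j$, then so is $V_{j-1}\cup\down(W\cap N(v_j))$ by Lemma \ref{le:greedy}(c), so there are at most $2^\Delta$ candidates to test.

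The next two lemmas are the two sides of the dichotomy. The first says that, once $Z_k$ is waived, the other nodes of $V_k$ have no effect on $G$.

\begin{lemma}\label{le:rigid}
Let $X$ and $X\cup\{v\}$ be ideals, with $v\notin X$. If $Z_k\cap N(v)\subseteq X$ and $(X\cup\{v\})\cap N(v)\subseteq V_k$, then $G(X\cup\{v\})=G(X)$.
\end{lemma}
\begin{proof}
First, we claim that $G(W)=G(V_k)$ for every ideal $W$ with $Z_k\subseteq W\subseteq V_k$. If $W\ne V_k$, let $v_j$ be the first node not in $W$. Then $V_{j-1}\subseteq W\subseteq V_k\setminus\{v_j\}$, and $v_j$ is not $k$-pivotal because $P_k\subseteq W$. Hence $G(W\cup\{v_j\})=G(W)$, and the claim follows by repeating this step.

Now take $W=Z_k\cup\down(X\cap N(v))$. It agrees with $X$ on $N(v)$, so it contains the children of $v$ but not $v$. Both $W$ and $W\cup\{v\}$ are ideals between $Z_k$ and $V_k$, so $G$ has the same value on them. We conclude by Lemma \ref{le:greedy}(c).
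\end{proof}

The second says that, if the pivotal nodes are expensive in total, then facilities can be saved.

\begin{lemma}\label{le:save}
Let $Y$ be an ideal such that $G(X)\le p$ for every ideal $X\supseteq Y$. Let $k,m\ge1$ be integers, put $\theta=c(v_k)$, and assume that
\begin{equation}\label{eq:save}
c(P_k)>\Delta\big(c(Y)+2m\kappa\Delta\theta\big).
\end{equation}
Then there is an ideal $Y'$ with $Y\subseteq Y'\subseteq Y\cup V_k$, $G(Y')\le p-m$ and $c(Y'\setminus Y)\le m\kappa\Delta\theta$.
\end{lemma}
\begin{proof}
We build an ideal $U$ and a set $I\subseteq P_k$, starting from $U=Y$ and $I=\emptyset$. A node $v_j\in P_k$ is \emph{available} if
\begin{enumerate}
\item[(i)] $U\cap N(v_j)\subseteq V_{j-1}$, and
\item[(ii)] its distance in $\Gamma$ to every node of $I$ is larger than $8t$.
\end{enumerate}
We repeat the following step $m$ times. Choose an available node $v$ of highest level and a witness $W_v$ for it, add $v$ to $I$, and add $\down(W_v\cap N(v))$ to $U$.

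Let us check that an available node always exists. A step adds to $U$ only nodes of $\down(V_k\cap N(v))$, whose total cost is at most $\kappa\Delta\theta$. If $v_j$ violates (i), then $N(v_j)$ contains a node of $U$ that costs at least $c(v_j)$. Each node of $U$ plays this role at most $\Delta$ times, so the nodes that violate (i) have total cost at most $\Delta c(U)\le\Delta(c(Y)+m\kappa\Delta\theta)$. Those that violate (ii) have total cost at most $m\Delta\theta$. By \eqref{eq:save}, the sum of these bounds is less than $c(P_k)$.

Next, we prove that at the end
\begin{equation}\label{eq:agree}
U\cap N(v)=W_v\cap N(v)\qquad\text{for all }v\in I .
\end{equation}
This holds right after $v=v_j$ is chosen, by (i), by $V_{j-1}\subseteq W_v$, and because $W_v$ is an ideal. Suppose that a later step, for a node $v'$, adds to $U$ some $x\in N(v)$. Then $x\in\down\{x'\}$ for some $x'\in N(v')$. An unavailable node never becomes available, so $\ell(v')\le\ell(v)$. Therefore
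\[
\ell(x')\le\ell(v')+2tH\le\ell(v)+2tH\le\ell(x)+4tH .
\]
A node is adjacent in $\Gamma$ to its ancestors up to $H$ levels above it, so $x$ and $x'$ are at distance at most $4t$. Then $v$ and $v'$ are at distance at most $8t$, against (ii). This proves \eqref{eq:agree}.

By \eqref{eq:agree}, each $v\in I$ is outside $U$ and has all its children in $U$. Thus $U\cup J$ is an ideal for every $J\subseteq I$. Moreover, $N(v)$ contains no other node of $I$. Adding the nodes of $J$ one at a time and using Lemma \ref{le:greedy}(c), we get
\[
G(U\cup J)=G(U)+\sum_{v\in J}g_v,\qquad\text{where } g_v=G(W_v\cup\{v\})-G(W_v)\in\Z\setminus\{0\}.
\]
Let $J^+$ and $J^-$ be the sets of nodes of $I$ with $g_v>0$ and with $g_v<0$, and take $Y'=U\cup J^-$. Since $U\cup J^+$ is an ideal that contains $Y$,
\[
G(Y')=G(U\cup J^+)-\sum_{v\in I}|g_v|\le p-m .
\]
Finally, $Y'\setminus Y\subseteq\bigcup_{v\in I}\down(V_k\cap N(v))$, which gives the remaining claims.
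\end{proof}

Note that a pivotal node is useful even if waiving it \emph{increases} $G$. In that case the bound $G\le p$ of Lemma \ref{le:promise} shows that a facility was to spare.

Let $B\subseteq V$ and let $Z$ be an ideal. We say that an ideal $X$ is \emph{$(B,Z)$-admissible} if, for every $v\in B$,
\[
v\in X\quad\Longleftrightarrow\quad v\in Z\ \text{ or }\ v\text{ has a parent in }X .
\]
In an admissible ideal the nodes of $B$ are no longer decision variables. We can now state the key result of the paper.

\begin{theorem}\label{th:fix}
Let $c$ be $\kappa$-regular, let $0<\eta\le1$, and put $\gamma=\eta/(5\kappa^2\Delta^3)$. Let $B_0,\ldots,B_{D-1}$ be subsets of $V$ such that each node belongs to at most $\gamma D$ of them. Then there are indices $k$ and $h$ and a $(B_h,Z_k)$-admissible ideal $X$ such that
\[
G(X)\le p\qquad\text{and}\qquad c(X\setminus X^*)\le\eta\,c(X^*).
\]
\end{theorem}
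\begin{proof}
\emph{Choice of $k$.} Put $C=c(X^*)$, and let $k\in\{0,\ldots,|V|\}$ be the largest index with $c(P_k)\le3\Delta C$. It exists because $P_0=\emptyset$. Write $Z=Z_k$, so that $c(Z)\le3\kappa\Delta C$. If $X^*\subseteq V_k$, put $E=\emptyset$ and $\theta=0$. Otherwise $k<|V|$, and we put
\[
E=(X^*\setminus V_k)\cup\{v_{k+1}\},\qquad\theta=c(v_{k+1}).
\]
In this case $X^*\setminus V_k$ is nonempty and each of its nodes costs at least $\theta$. So $\theta|E|\le2C$ in both cases.

\emph{Choice of $h$.} For each $h$ define
\[
Y_h=X^*\cup\down\big(Z\cap N(B_h)\big),\qquad m_h=\Delta\,|B_h\cap N(E)| .
\]
A node $u$ is in $N(B_h)$ only if $B_h$ meets $N(u)$, and this happens for at most $\gamma\Delta D$ indices $h$. Also $|N(E)|\le\Delta|E|$. Hence the average over $h$ of $c(Y_h\setminus X^*)+m_h\kappa\Delta\theta$ is at most
\[
\gamma\kappa\Delta\,c(Z)+\gamma\kappa\Delta^3\theta|E|\le3\gamma\kappa^2\Delta^2C+2\gamma\kappa\Delta^3C\le\eta C .
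\]
We fix an index $h$ for which, writing $B$, $Y$, $m$ for $B_h$, $Y_h$, $m_h$,
\begin{equation}\label{eq:budget}
c(Y\setminus X^*)+m\kappa\Delta\theta\le\eta C .
\end{equation}

\emph{Saving facilities.} By Lemma \ref{le:promise}, $G$ is at most $p$ on all ideals that contain $Y$. If $m=0$, put $Y'=Y$. If $m\ge1$, then $E\ne\emptyset$, and the maximality of $k$ together with \eqref{eq:budget} gives
\[
c(P_{k+1})>3\Delta C\ge\Delta\big(c(Y)+2m\kappa\Delta\theta\big).
\]
We then let $Y'$ be the ideal of Lemma \ref{le:save} for the index $k+1$. In both cases
\[
Y\subseteq Y',\qquad Y'\setminus V_k\subseteq E,\qquad G(Y')\le p-m,\qquad c(Y'\setminus X^*)\le\eta C .
\]

\emph{Restoring admissibility.} Start from $X=Y'$. While there is a node $v\in(B\cap X)\setminus Z$ without a parent in $X$, remove it from $X$. The set $X$ remains an ideal, and it always contains $Z\cap N(B)$. If the removed node $v$ is not in $N(E)$, then $Y'\cap N(v)\subseteq V_k$, and by Lemma \ref{le:rigid} the removal does not change $G$. Each of the other removals increases $G$ by at most $\Delta$, and there are at most $|B\cap N(E)|$ of them. So the final ideal satisfies $G(X)\le G(Y')+m\le p$ and $c(X\setminus X^*)\le\eta C$.

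This ideal contains $B\cap Z$, and it contains every node whose parent it contains. By the stopping rule it contains no other node of $B$. Hence it is $(B,Z)$-admissible.
\end{proof}

\subsection{Sparsity}

We now take as $B_h$ the nodes that lie close to the boundaries of a shifted grid. The shifts are those of Chan \cite{Cha98}.

\begin{prop}\label{pr:sparse}
For every odd $D\ge1$ one can construct sets $B_0,\ldots,B_{D-1}\subseteq V$ with the following properties.
\begin{enumerate}
\item[(a)] Each node belongs to at most $d$ of them.
\item[(b)] For every $h$ and every ideal $Z$, the $(B_h,Z)$-admissible ideals are the feasible assignments of a binary problem as in Proposition \ref{pr:dp}, with bags of size at most a constant times $D^d$. In this problem $G(X)$, and every function of the form $\sum_{v\in X}\phi(v)$, is a sum of terms that depend on one bag each.
\end{enumerate}
The sets and the decompositions are computed in time polynomial in $D$ and in the size of the data.
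\end{prop}
\begin{proof}
Put $T=tH$, $\alpha=4t\,7^T$ and $\beta=7^T\alpha$. By \eqref{eq:ladder}, every $u\in\Gamma_t(v)$ satisfies
\begin{equation}\label{eq:near}
|\ell(u)-\ell(v)|\le T\qquad\text{and}\qquad\|a_u-a_v\|_\infty\le\alpha r_v .
\end{equation}
Let $M$ be the least power of two with $M\ge4\mu(\beta+1)qD$, so that $Ms_\ell/D>2(\beta+1)r_\ell$. For the shift $h$, the \emph{boxes} of level $\ell$ are the half-open cubes of the grid
\[
\frac{hMs_L}{D}(1,\ldots,1)+Ms_\ell\Z^d ,
\]
and the \emph{walls} of level $\ell$ are the hyperplanes that bound them. Each wall of level $\ell+1$ is a wall of level $\ell$. We put $v$ in $B_h$ if some demand point of $v$ is within $\ell_\infty$-distance $\beta r_v$ of a wall of level $\ell(v)$.

(a) Fix $v$ of level $\ell$ and a coordinate axis. The integer $s_L/s_\ell$ is a power of two, so it is invertible modulo $D$. Hence the walls of level $\ell$ orthogonal to this axis, taken over all shifts, lie at the multiples of $Ms_\ell/D$, and each of them belongs to exactly one shift. At most one of them is within $(\beta+1)r_\ell$ of $a_v$. So each axis puts $v$ in at most one set $B_h$.

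(b) Fix $h$. The variables are the indicators of the \emph{free} nodes, those outside $B_h$. For any node $u$, let $\pi(u)$ be the first free node on the path from $u$ to its root, with $u$ included, if there is one. Since $Z$ is an ideal, the admissibility condition says that a node $u\in B_h$ is in $X$ exactly when $u\in Z$ or $\pi(u)\in X$. (The second alternative is false when $\pi(u)$ does not exist.) Thus the membership of every node $u$ is a known function of the variable $\pi(u)$, or a constant. The constraints of the problem say that a node is in $X$ whenever its parent is.

The boxes that contain demand points form a forest under inclusion between consecutive levels. We turn it into a tree by joining the boxes of level $L$ along a path. The bag of a box $Q$ of level $\ell$ is
\[
\mathcal I(Q)=\big\{\pi(u):\ |\ell(u)-\ell|\le T,\ \text{and some demand point of $u$ is within $\ell_\infty$-distance $\alpha r_\ell$ of $Q$}\big\}.
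\]
The side of $Q$ is at most a constant times $Dr_\ell$, so counting cubes gives the bound on $|\mathcal I(Q)|$. By \eqref{eq:near}, the box of level $\ell(v)$ that contains $a_v$ has in its bag all the nodes $\pi(u)$ with $u\in\Gamma_t(v)$. This bag therefore determines whether $v$ and its parent are in $X$ and, by Lemma \ref{le:greedy}(c), whether $v$ is selected.

It remains to verify the running intersection property. Let $w$ be a free node and put $\ell^*=\min\{\ell(w)+T,L\}$. Suppose that $w\in\mathcal I(Q)$ for a box $Q$ of level $\ell$, because of a node $u$ with $\pi(u)=w$. Then $u\in\down\{w\}$, and so $\ell\le\ell^*$.

If $\ell<\ell^*$, then $w$ is also in the bag of the parent box. When $\ell(u)>\ell-T$ this is shown by $u$ itself. When $\ell(u)=\ell-T<\ell(w)$ it is shown by the parent of $u$, which has the same image under $\pi$.

If $\ell=\ell^*$, then some demand point $a$ of $w$ is within $\ell_\infty$-distance $\alpha r_{\ell^*}\le\beta r_w$ of $Q$. Since $w$ is free and $\ell^*\ge\ell(w)$, no wall of level $\ell^*$ is that close to $a$. Hence $Q$ contains $a$, and also $a_w$, which is within $\eps r_w$ of $a$.

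Thus every box whose bag contains $w$ is joined, through such boxes, to the unique box of level $\ell^*$ that contains $a_w$.
\end{proof}

\section{The approximation algorithm for non-increasing weights}\label{s:alg}

We now combine the previous results. The monotonicity of the weights serves to bound $f_\lambda$ by a linear function of the counts $n_\ell(X)$, and to make the resulting costs regular.

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Normalization.} We may assume that $\lambda_1=1$. Replace each $\lambda_i$ by the smallest integer power of $1+\eps$ that is at least $\max\{\lambda_i,\eps/n\}$. This increases $f_\lambda$ by a factor of at most $(1+\eps)^2$, because $\frac{\eps}{n}\sum_iy_i\le\eps y_{(1)}\le\eps f_\lambda(y)$. From now on $\lambda$ denotes the new weights. They are positive and non-increasing, $\lambda_1=1$, and they take $O(q\log(qn))$ distinct values.

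Apply Theorem \ref{th:gon} with the $\ell_\infty$-norm, and let $\hat r$ be the radius obtained. If $\hat r=0$ we are done. Otherwise $\hat r/2\le\rho_\lambda\le n\mu\hat r$. We use the ladders with $b=\eps\hat r/(2n)$ and $R=n\mu\hat r$, which have $L=O(q\log(qn\mu))$. Note that $\delta_i(S^*)\le\rho_\lambda\le R$ for all $i$.

\emph{The algorithm.} Put $\kappa=q+1$ and $\eta=\eps^2$, let $\gamma$ be as in Theorem \ref{th:fix}, and let $D$ be the least odd integer with $D\ge d/\gamma$. All of these are constants. For each offset, and for each non-decreasing sequence $\sigma_0\le\cdots\le\sigma_L$ of values taken by the weights, do the following.
\begin{enumerate}
\item Define $c(v)=|A_v|\,\sigma_{\ell(v)}\,r_v$, and compute the ideals $Z_0,\ldots,Z_{|V|}$ and the sets $B_0,\ldots,B_{D-1}$ of Proposition \ref{pr:sparse}.
\item For each pair $k,h$, find a $(B_h,Z_k)$-admissible ideal that minimizes
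\[
\Phi(X)=\sum_{\ell=0}^{L-1}(r_{\ell+1}-r_\ell)\,\sigma_\ell\,n_\ell(X)
\]
subject to $G(X)\le p$ and $n_L(X)=0$, if there is one.
\end{enumerate}
Among all the ideals found, take one with the least value of $f_\lambda(y(X))$, and return $S(X)$.

The function $c$ is $\kappa$-regular. Indeed, the descendants of $v$ that lie $j$ levels below it have total cost at most $(1+\eps)^{-j}c(v)$, and $\sum_{j\ge0}(1+\eps)^{-j}=q+1$. Step (2) takes polynomial time by Propositions \ref{pr:sparse} and \ref{pr:dp}, with $G$ as the only counter and bags of constant size. The number of non-decreasing sequences $\sigma$ is at most $2^{L+O(q\log(qn))}=(qn\mu)^{O(q)}$. This gives the running time.

\emph{The guarantee.} By Lemma \ref{le:gaps}, and since $b\Lambda(n)\le bn\le\eps\rho_\lambda$, there is an offset $o$ with
\begin{equation}\label{eq:Psi}
\Psi:=f_\lambda\big(\psi_o(\delta(S^*))\big)\le(1+8\eps)(1+\eps)\rho_\lambda .
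\end{equation}
We work with its ladder. We have $n^*_L=0$ and, by \eqref{eq:layers},
\[
\Psi=r_0\Lambda(n)+\sum_{\ell<L}(r_{\ell+1}-r_\ell)\Lambda(n^*_\ell).
\]
Take $\sigma_\ell=\lambda_{\min\{n^*_\ell+1,\,n\}}$. This sequence is non-decreasing, so the algorithm considers it, and $\sigma_L=1$. Since $\Lambda$ is concave,
\begin{equation}\label{eq:tangent}
\Lambda(j)\le\Lambda(n^*_\ell)+\sigma_\ell(j-n^*_\ell)\qquad\text{for }j=0,\ldots,n .
\end{equation}
The case $j=0$ reads $\sigma_\ell n^*_\ell\le\Lambda(n^*_\ell)$. Together with Lemma \ref{le:promise} and $r_\ell\le q(r_{\ell+1}-r_\ell)$, it gives
\[
c(X^*)\le\sum_{\ell<L}r_\ell\sigma_\ell n^*_\ell\le q\Psi .
\]
By Proposition \ref{pr:sparse}(a) and Theorem \ref{th:fix}, for some $k$ and $h$ there is a $(B_h,Z_k)$-admissible ideal $X$ with $G(X)\le p$ and $c(X\setminus X^*)\le\eps\Psi$. A node of level $L$ is not in $X^*$, and it costs at least $r_L\ge\rho_\lambda>\eps\Psi$, where we use \eqref{eq:Psi} and $\eps\le1/10$. Hence $n_L(X)=0$, and $X$ is feasible in Step (2).

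Let $\hat X$ be the ideal found in that step, and put $\Phi^*=\sum_{\ell<L}(r_{\ell+1}-r_\ell)\sigma_\ell n^*_\ell$. Since $r_{\ell+1}-r_\ell\le6r_\ell$,
\[
\Phi(\hat X)\le\Phi(X)\le\Phi(X^*)+6\,c(X\setminus X^*)\le\Phi^*+6\eps\Psi .
\]
Now \eqref{eq:layers}, \eqref{eq:count} and \eqref{eq:tangent} yield
\[
f_\lambda(y(\hat X))\le\Psi+\Phi(\hat X)-\Phi^*\le(1+6\eps)\Psi .
\]
The ideal finally chosen satisfies the same bound and has $G\le p$. By Lemma \ref{le:greedy}(a) and \eqref{eq:Psi}, and taking into account the rounding of the weights, the returned set has cost at most
\[
(2+3\eps)(1+6\eps)(1+8\eps)(1+\eps)^3=2+O(\eps)
\]
times the optimal value.
\end{proof}

\begin{cor}\label{cor:tight}
Assume that P\,$\ne$\,NP. For every fixed $d\ge2$, with the $\ell_1$- or the $\ell_\infty$-norm, the infimum of the ratios attainable in polynomial time for \ref{locomf} with non-increasing weights is exactly $2$. For the $\ell_\tau$-norm it lies between $\max\{2^{1/\tau},2^{1-1/\tau}\}$ and $2$.
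\end{cor}
\begin{proof}
The upper bounds are Theorem \ref{th:main}. For the lower bounds take $\lambda=(1,0,\ldots,0)$, and place the instances of Theorem \ref{th:fg} in a coordinate plane. Projecting the facilities onto that plane does not increase any distance. In the plane, $\|x\|_\infty\le\|x\|_\tau\le2^{1/\tau}\|x\|_\infty$ and $\|x\|_\tau\le\|x\|_1\le2^{1-1/\tau}\|x\|_\tau$, which gives the bound for general $\tau$.
\end{proof}

\begin{remark}
The algorithm opens facilities only at demand points, although it is compared with the unconstrained optimum. Hence the ratio $2+\eps$ also holds when the facilities must lie in any region $\mathbf K\subseteq\R^d$ that contains the demand points. This includes the discrete problem in which the sites are the demand points.
\end{remark}

\begin{remark}
If the weights take only two values, as for the $k$-centrum and the cent-dian, then there are at most $L+2$ sequences $\sigma$. The exponent of the running time is then independent of both $\eps$ and $d$.
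\end{remark}

\section{Ordered median problems with arbitrary non-negative weights}\label{s:general}

The model of \cite{BPE14} allows all non-negative weights. We first show that Theorem \ref{th:main} cannot hold in that generality.

\begin{prop}\label{pr:hard}
For arbitrary weights $\lambda\in\Q^n_+$, it is NP-hard to approximate \ref{locomf} within a factor $2^n$, even for $d=1$.
\end{prop}
\begin{proof}
We reduce from Set Cover, with sets $F_1,\ldots,F_\nu\subseteq\{1,\ldots,\xi\}$ and budget $p\le\nu$. Put $\omega=\nu\xi+1$, $n=\nu(\omega+\xi)$ and $\Theta=\xi\,2^{n+2}$. For each set $F_i$, place $\omega$ demand points at $o_i=3i\,\Theta^{\xi+1}$. For each element $j$, place one more point at $o_i+\Theta^j$ if $j\in F_i$, and at $o_i+\Theta^{j+1}$ otherwise. Let $k_0=p\omega$ and $k_j=p\omega+p(j-1)+1$ for $j\ge1$. For $j=0,\ldots,\xi$ give weight $\Theta^{-j}$ to the $k_j$-th smallest distance, and give weight zero to all the other positions.

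If $p$ distinct sets form a cover, open facilities at their points $o_i$. The $k_0$-th smallest distance is zero and, for $j\ge1$, at least $k_j$ demand points are within $\Theta^j$ of a facility. So the cost is at most $\xi$.

Conversely, suppose that some solution costs less than $\Theta/2$. Then, for each $j\ge0$, at least $k_j$ demand points are at distance less than $\Theta^{j+1}/2$. The case $j=0$, together with $\nu\xi<\omega$, forces the $p$ facilities to be within $\Theta/2$ of $p$ distinct points $o_i$. If an element $j$ were in none of the corresponding sets, at most $p\omega+p(j-1)<k_j$ demand points would be at distance less than $\Theta^{j+1}/2$. So these sets form a cover. Since $\Theta/2>2^n\xi$, the result follows.
\end{proof}

Nevertheless, Sections \ref{s:problem} and \ref{s:reduction} hold for all weights. They give the factor $2+\eps$ again if each weight is applied to a slightly later position and more time is allowed. We set $y_{(i)}=0$ for $i>n$.

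\begin{theorem}\label{th:general}
Fix $d$, the norm and $\eps>0$, and let the demand points belong to $\{0,\ldots,\Omega\}^d$, with $\Omega\ge2$. For any $\lambda\in\Q^n_+$ one can find a set $S$ of at most $p$ demand points such that
\[
\sum_{i=1}^n\lambda_i\,\delta_{(\lceil(1+\eps)i\rceil)}(S)\le(2+\eps)\rho_\lambda ,
\]
in time $2^{O((\log\Omega)^{4d})}\,n^{O(\log\Omega)}$ times a polynomial in the input length. The implied constants depend on $d$, the norm and $\eps$.
\end{theorem}
\begin{proof}
Use the ladders with $b=1/32$ and $R=2\mu\Omega$, so that $L=O(\log\Omega)$ and $(2+3\eps)r_0<1$. For a given ladder, put $\chi(z)=0$ if $z\le r_0$ and $\chi(z)=z$ otherwise. Distinct demand points are at distance at least $1$, so Lemma \ref{le:greedy}(a) gives $\delta_i(S(X))\le(2+3\eps)\chi(y_i(X))$. Moreover, $\chi(\psi_o(z))=0$ for $z\le b$. Averaging as in Lemma \ref{le:gaps}, we get an offset $o$ with
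\[
\sum_{i=1}^n\lambda_i\,\chi\big(\psi_o(\delta_{(i)}(S^*))\big)\le(1+8\eps)\rho_\lambda .
\]
The algorithm tries all offsets and all $(n+1)^{L+1}$ values of $(n^*_0,\ldots,n^*_L)$. For the correct ones, consider
\[
c(v)=\sum_{u\in\down\{v\}}\frac{|A_u|}{n^*_{\ell(u)}+1}.
\]
Each node has at most $L$ proper ancestors. Hence $c$ is $(L+1)$-regular and, by Lemma \ref{le:promise}, $c(X^*)\le(L+1)^2$. Apply Theorem \ref{th:fix} with $\eta=\eps/(L+1)^2$, using the sets of Proposition \ref{pr:sparse} with $D=O((L+1)^4)$. We obtain an admissible ideal $X$ with $G(X)\le p$ and $c(X\setminus X^*)\le\eps$. Therefore
\[
n_\ell(X)\le n^*_\ell+\eps(n^*_\ell+1)\qquad\text{for all }\ell ,
\]
and in particular $n_L(X)=0$. If $\psi_o(\delta_{(i)}(S^*))=r_\ell$, then $n^*_\ell\le i-1$ and so $n_\ell(X)<(1+\eps)i$. By \eqref{eq:count}, $y_{(\lceil(1+\eps)i\rceil)}(X)\le r_\ell$. It follows that
\begin{equation}\label{eq:shifted}
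\sum_{i=1}^n\lambda_i\,\chi\big(y_{(\lceil(1+\eps)i\rceil)}(X)\big)\le(1+8\eps)\rho_\lambda .
\end{equation}
The left-hand side depends only on $n_0(X),\ldots,n_L(X)$. For each pair $k,h$ we run Proposition \ref{pr:dp} with these counters and $G$, and with bags of size $O((L+1)^{4d})$. Among all the ideals found with $G(X)\le p$ and $n_L(X)=0$, we take one that minimizes the left-hand side of \eqref{eq:shifted}, and we return $S(X)$.
\end{proof}

The instances of Proposition \ref{pr:hard} have exponentially large coordinates. That proposition therefore does not show that the shift of positions is necessary in Theorem \ref{th:general}.

\section{Conclusions}

We have shown that, in fixed dimension, the continuous multifacility ordered median problem with non-increasing weights can be approximated within $2+\eps$ in polynomial time, without additional facilities. For the $\ell_1$- and $\ell_\infty$-norms this is best possible unless P\,$=$\,NP, so no member of the class is harder to approximate than the $p$-center problem. The constants in the running time are very large, and the algorithm is not meant to compete with exact methods on instances of moderate size. We have not determined the exact threshold for the Euclidean norm, where a lower bound of about $1.93$ is known in the plane \cite{Che21}. Our proof also does not cover distances that are multiplied by individual demand weights before being sorted, because Lemma \ref{le:gaps} needs the same gaps for all demand points.

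\end{document}
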